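# Near-Optimal Deterministic Policies for Scheduling with Interval Predictions and Costly Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine must complete $n$ jobs whose processing times are unknown but lie in a known range. Each job has a reported interval, which may be wrong, and each interruption adds $\kappa$ to the total completion time. A policy attains $(\alpha,\beta)$ if it is $\alpha$-competitive when all reports are valid and $\beta$-competitive always. We give an algorithm that, for given reports and targets, either correctly declares that no deterministic resumable policy attains $(\alpha,\beta)$ or constructs one that attains $((1+\varepsilon)\alpha,(1+\varepsilon)\beta)$. It runs in polynomial time for fixed $\beta$ and $\varepsilon$, with no restriction on the interval widths, the range, or the penalty. The exact problem is NP-hard already for $\beta=2$. The main step shows that every policy can be simulated, with arbitrarily small loss, by one that distinguishes only $\operatorname{poly}(\beta/\varepsilon)$ kinds of jobs at a time before it enters a geometric fallback.

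## 1. Introduction and contributions

Bridges (2026) introduced a version of $1||\sum C_j$ with interval reports and an additive interruption penalty. His policy runs jobs in order of reported upper endpoint and changes to a geometric fallback once an upper endpoint is exceeded. He bounds its cost, but leaves aside optimality over all resumable policies and lower bounds against them.

We address those two questions. The scheduler sees the reports before it starts, so we ask for the best policy *for the reports it has received*. This is a game of up to $n$ completions and arbitrarily many interruptions. Rounding sizes geometrically does not make the game small. There may be as many size scales as jobs, and the adversary decides which jobs survive, so there can be exponentially many states.

**Contributions.**

1. For fixed $\beta$ and $\varepsilon$, we give a polynomial-time algorithm that either rules out the target $(\alpha,\beta)$ for all deterministic resumable policies or attains it within a factor $1+\varepsilon$ in both coordinates (Theorem 6.1). The reports, range and penalty are arbitrary.
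2. We prove that a policy loses almost nothing by keeping only $\operatorname{poly}(\beta/\varepsilon)$ distinct job records, with their multiplicities and a few counters, until it hands over to the fallback (Theorem 5.5).
3. When interruptions are free and the reports are trusted, we obtain a polynomial-time approximation scheme for the best deterministic competitive ratio of the given intervals (Corollary 6.2).
4. We show that exact attainability is NP-hard for $\beta=2$ (Proposition 7.1).

The main difficulty lies in the second item. Merging job types misrepresents a small fraction of the jobs. The adversary can then finish all the others, after which the misrepresented jobs determine the ratio. Our simulation protects each such job by a private team of jobs with larger upper endpoints. When a team member finishes, the protected job takes its place.

## 2. Model, grid policies, and benchmark identities

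**Definition 2.1 (Instance and policies).** An instance consists of rationals $0<s_0\le s_1$ and $\kappa\ge0$ and reports $I_j=[\ell_j,u_j]\subseteq[s_0,s_1]$ with rational endpoints, $j=1,\dots,n$. Put $D=s_1/s_0$. All jobs are available at time zero. The size $p_j\in[s_0,s_1]$ is revealed only when job $j$ completes.

A policy is deterministic and knows the instance. It repeatedly names an unfinished job and a service level, and runs the job until it completes or reaches that level. It makes finitely many choices on every $p$. Its cost is
$$J(p)=\sum_jC_j+\kappa P,$$
where $P$ counts switches away from unfinished jobs. Idling reveals nothing, so we omit it. The benchmark $\operatorname{OPT}(p)$ is the cost of the shortest-first list.

**Definition 2.2 (Attainable targets).** A policy is *$\alpha$-consistent* if $J\le\alpha\operatorname{OPT}$ on $\prod_jI_j$, and *$\beta$-robust* if $J\le\beta\operatorname{OPT}$ on $[s_0,s_1]^n$. It *attains* $(\alpha,\beta)$ if both hold. We take $1\le\alpha\le\beta$.

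**Worked example.** Let $n=2$, $I_1=I_2=[s_0,s_1]=[1,9]$ and $\kappa=1/2$. No report can fail. A policy that interrupts only after a failure therefore has ratio $19/11$, reached at sizes $(9,1)$. Instead, run job 1 for at most three units, complete job 2, and return to job 1. The ratio is at most $7/5$ if $p_1\le3$. Otherwise $J=p_1+2p_2+7/2$ and the ratio is at most $17/10<19/11$. Good policies may thus have to interrupt while every report is still valid.

Throughout the proofs, $1/\varepsilon$ is an integer larger than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants.

**Definition 2.3 (Grid instance).** Put $b=1+\varepsilon$, $x_{-1}=0$, and $x_k=s_0b^k$ and $w_k=x_k-x_{k-1}$ for $k\ge0$. The *index* of a size $p$ is the least $k$ with $p\le x_k$. Let $K,L_j,U_j$ be the indices of $s_1,\ell_j,u_j$. In the grid instance the sizes lie in $\{x_0,\dots,x_K\}$, and report $j$ is valid if the index of $p_j$ lies in $[L_j,U_j]$.

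Every job starts with *rank* $0$. A *step* on an unfinished job of rank $k$ takes time $w_k$. The job then either *finishes* and keeps rank $k$, or *survives* and receives rank $k+1$. Survival is impossible at rank $K$. A *grid policy* chooses a sequence of steps adaptively.

**Lemma 2.4 (Rounding).** If a policy attains $(\alpha,\beta)$, some grid policy attains $(b\alpha,b\beta)$ on the grid instance. Conversely, a grid policy attaining $(\alpha,\beta)$ on the grid instance gives a policy attaining $(b\alpha,b\beta)$.

*Proof.* For each $j$ and $0\le k\le K$, choose $y_{jk}\in[s_0,s_1]$ of index $k$, lying in $I_j$ whenever $L_j\le k\le U_j$. Simulate the given policy. When its service to $j$ reaches $y_{jk}$, take a step on $j$ and report the outcome. Since $y_{jk}\le x_k\le by_{jk}$, completion times grow by at most the factor $b$, and the optimum does not decrease. Each interruption of the grid policy corresponds to a distinct interruption of the simulated policy.

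For the converse, run the grid policy and omit the unused part of each job's last step. The cost does not increase, and rounding sizes up increases the optimum by at most the factor $b$. ∎

After any number of steps, let $N$ be the number of unfinished jobs and $T$ the elapsed time. Let
$$X=\int_0^TN(t)\,dt+\kappa P$$
be the cost incurred so far. Let $Y$ be the optimum when each job of rank $k$ has size $x_k$. Write $\nu_k$ for the number of jobs, finished or not, of rank at least $k$, and put $S(\nu)=\nu(\nu+1)/2$. Summing the shortest-first cost by layers gives
$$Y=\sum_{k=0}^Kw_kS(\nu_k)\ \ge\ \tfrac12n^2s_0. \tag{1}$$
At the end of a run, $X=J$ and $Y=\operatorname{OPT}$.

**Lemma 2.5 (Robustness invariant).** A $\beta$-robust grid policy has $X\le\beta Y$ after every step.

*Proof.* The size vector defining $Y$ agrees with all outcomes so far. The final cost on that vector is at least $X$. ∎

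## 3. Robustness and the geometric fallback

In Sections 3–5, $(\alpha,\beta)$ is a target for the grid instance. Put
$$H=\frac{256\beta^2}{\varepsilon^2},\qquad \lambda_0=272\beta^3,\qquad \delta=\Bigl(\frac{\varepsilon^2}{18\lambda_0}\Bigr)^4 .$$
Call the instance *large* if $n\ge H$ and $D\ge H$.

**Lemma 3.1 (Necessary conditions).** If a large instance has a $\beta$-robust grid policy, then
$$\beta\ge2-8\varepsilon\qquad\text{and}\qquad\kappa\le\lambda_0ns_0. \tag{2}$$

*Proof.* Let every job have size $x_K$. At most $T/s_1$ jobs finish by time $T$. A step starting at time $T$ has length at most $\max\{s_0,\varepsilon T\}$.

First stop after the step in which $T$ reaches $ns_0/\varepsilon$. Then $T\le2ns_0/\varepsilon$, so at most $\varepsilon n$ jobs have finished and $X\ge(1-\varepsilon)nT$. The optimum is at most the average cost of a list, so
$$Y\le\tfrac{n+1}2(bT+ns_0)\le\tfrac12(1+\varepsilon)(1+2\varepsilon)nT .$$
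Lemma 2.5 gives the first inequality.

Next stop when $T$ reaches $4\beta ns_0$. Then $T\le8\beta ns_0$ and at most $n/(32\beta)$ jobs have finished. If $m$ jobs have been started, (1) gives $Y\le n^2s_0+2mT$. From $nT/2\le X\le\beta Y$ we obtain $m\ge n/(8\beta)$. All but one of the started, unfinished jobs have been interrupted, so $P\ge n/(16\beta)$. Finally, $\kappa P\le\beta Y\le17\beta^2n^2s_0$. ∎

The *fallback* always takes a step on an unfinished job of least rank.

**Lemma 3.2 (Handing over to the fallback).** Assume $\kappa\le\lambda_0ns_0$. If the fallback starts when $X\le cY$ and $N^2s_0\le\delta Y$, then
$$J\le(\max\{bc,2\}+\varepsilon)\operatorname{OPT}.$$

*Proof.* Let $N,T,X,Y,\nu_k$ refer to the start of the fallback, and let $\nu_k^*$ be the final counts. The first fallback steps of the $N$ jobs have total length at most $\varepsilon T+Ns_0$. Excluding penalties, they cost at most $\varepsilon X+N^2s_0$.

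There are $\nu_k^*-\nu_k$ further steps at rank $k$. During each, at most $\nu_k^*$ jobs are unfinished. Excluding penalties, all these steps cost at most
$$\sum_kw_k\nu_k^*(\nu_k^*-\nu_k)\le2(\operatorname{OPT}-Y).$$

Since $x_k(\nu_k^*)^2\le2\operatorname{OPT}$, the number of new interruptions is at most
$$\sum_{k\ge0}\min\{N,\nu_k^*\}\le\sum_{k\ge0}\sqrt{N\nu_k^*}\le\frac5\varepsilon N^{1/2}\Bigl(\frac{2\operatorname{OPT}}{s_0}\Bigr)^{1/4}.$$
By (1), $\kappa\le\lambda_0\sqrt{2s_0\operatorname{OPT}}$. The penalties therefore total at most $(9\lambda_0/\varepsilon)\delta^{1/4}\operatorname{OPT}=\varepsilon\operatorname{OPT}/2$. Hence $J\le bX+2(\operatorname{OPT}-Y)+\varepsilon\operatorname{OPT}$, which proves the claim. ∎

## 4. Policies with few job records

Put
$$R=\lceil8\beta/\delta\rceil,\qquad \theta=1/\lceil\beta R^2/\varepsilon^3\rceil,\qquad q=\theta^{-16},\qquad \Lambda=20n^2(K+1)^2 .$$
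Thus $q$ is bounded by a polynomial in $\beta/\varepsilon$.

Fix an *$L$-order* of the jobs by nonincreasing $L_j$ and a *$U$-order* by nonincreasing $U_j$. Let $\Phi_h$ be the union of the first $h$ jobs in the two orders. These sets are nested, so we can number the jobs to make each $\Phi_h$ an initial segment.

**Definition 4.1 (Record game).** A position consists of the following data.

- An initial segment of *sealed* jobs, which have not been touched.
- For each other job, a *record*: three indices $(r,l,u)$ and a status. The status says whether the job is finished, *current* (unfinished and stepped most recently), or neither.
- A *floor* $f\in\{0,\dots,K\}$, two numbers $\widetilde X$ and $Z$, and an *alarm* bit.

Let $\widetilde N$ count all unfinished jobs, including sealed ones. Let $\widetilde\nu_k$ count the jobs whose record has $r\ge k$, and define the *score*
$$\widetilde Y=Z+\sum_{k>f}w_kS(\widetilde\nu_k).$$
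Initially all jobs are sealed, $f=0$, $\widetilde X=0$, $Z=s_0S(n)$, and the alarm is off. The player has four moves.

1. *Unseal* the last sealed job $j$, giving it the indices $(0,L_j,U_j)$.
2. *Forget*: change one record by any combination of decreasing $r$, decreasing $l$ and increasing $u$.
3. *Raise the floor*: add $w_{f+1}S(\widetilde\nu_{f+1})$ to $Z$ and increase $f$ by one.
4. *Step* on an unfinished, unsealed job with indices $(r,l,u)$. This adds $w_r\widetilde N$ to $\widetilde X$, and also $\kappa$ if another job is current. The adversary lets the job finish or, if $r<K$, survive with new rank $r+1$. The alarm turns on permanently if the job finishes and $r<l$, or survives and $r\ge u$.

After each move, a positive $\widetilde X$ is rounded up, and $Z$ is rounded down, to the form $s_0(1+\varepsilon/\Lambda)^i$ with $i$ an integer. The player loses if there are ever more than $q$ distinct records or more than $\Lambda$ moves. It wins by stopping in a position of one of these kinds:

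- $\widetilde N=0$ and $\widetilde X\le(1+5\varepsilon)\alpha\widetilde Y$.
- The alarm is on, $\widetilde X\le(1+5\varepsilon)\beta\widetilde Y$, and either $\widetilde N=0$, or the instance is large and $\widetilde N^2s_0\le\delta\widetilde Y$.

**Lemma 4.2 (Solving the game).** For input length $\mathcal L$, one can decide whether the player has a winning strategy, and find one if so, in time $\mathcal L^{\operatorname{poly}(\beta/\varepsilon)}$.

*Proof.* Only the multiset of records matters. There are at most $(3(K+1)^3(n+1))^q$ permitted multisets, and $K=O(\mathcal L/\varepsilon)$. The sealed segment, the floor, the rounded numbers and the move count each take polynomially many values. Apply backward induction. ∎

**Lemma 4.3 (Strategies give policies).** Suppose that the instance is not large or satisfies (2). A winning strategy gives a grid policy attaining $((1+O(\varepsilon))\alpha,(1+O(\varepsilon))\beta)$.

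*Proof.* Follow the strategy. If it steps on a job whose recorded rank is below its true rank, answer "survives" without using the machine. Otherwise take the step and report its outcome.

Recorded ranks never exceed true ranks, and true ranks never decrease, so $\widetilde Y\le Y$. Every true step and interruption is charged in the game, so $X\le\widetilde X$. Recorded intervals contain the reported ones, so the alarm stays off when all reports are valid.

If the player stops with $\widetilde N=0$, the bounds follow. Otherwise run the fallback and apply Lemma 3.2, using $\beta\ge2-8\varepsilon$. ∎

## 5. Simulating an arbitrary policy

Let $A$ be a grid policy attaining $(\alpha,\beta)$ on a large instance. We construct a winning strategy from it.

The player runs $A$ on an imaginary copy of the grid instance and supplies the outcomes of its steps. We call the jobs of this copy *slots*. In this section $N,T,X,Y,\nu_k$ refer to the slots, and symbols with a tilde refer to the record game. Until the proof of Theorem 5.5 we ignore the rounding of $\widetilde X$ and $Z$.

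**Phases.** Before each step of $A$, let $\bar N$ be the least number $nR^{-e}\ge N$ with integer $e\ge0$. Let $\bar T$ be the least number $ns_0R^d\ge T$ with integer $d\ge1$. A *phase* is a maximal sequence of steps with the same pair $(\bar N,\bar T)$, together with an opening described below.

Each step starts with $\bar N/R<N\le\bar N$ and ends with $T\le2\bar T$. The scale $\tau=\bar T/\bar N$ grows by a factor of at least $R$ between phases. Also $\kappa\le\bar T$, by (2) and $R\ge\lambda_0$.

In each phase put
$$h=\lfloor\theta\bar N\rfloor,\qquad g=\lfloor\theta^{10}\bar N\rfloor .$$
The sealed set will be $\Phi_h$. The floor $f$ will be the largest $k\le K$ with $x_k\le\theta\tau$, or $0$ if there is none. A slot of rank $k$ is *high* if $x_k>\tau/\theta$. It is *dormant* if it is high or belongs to $\Phi_h$.

**Lemma 5.1 (Total size of the phases).** At any time, the sum $\Sigma=\sum_i\bar N_i\bar T_i$ over the phases begun so far satisfies $\theta\Sigma\le8\varepsilon^3Y$.

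*Proof.* Phases with a common $\bar T$ contribute at most $2\bar N\bar T$, where $\bar N$ belongs to the first of them. For $d=1$ this is at most $2Rn^2s_0\le4RY$.

For $d\ge2$, the first such phase begins with $T>\bar T/R$ and $N>\bar N/R$. The time interval $[\bar T/(2R),\bar T/R]$ has then contributed at least $\bar N\bar T/(2R^2)$ to $X$. These intervals are disjoint. Hence $\Sigma\le4R^2X+4RY\le8\beta R^2Y$. ∎

**Lower endpoints.** Put the job at position $t$ of the $L$-order into bucket $\lfloor\log_{1+\theta^2}t\rfloor$. Let $L'_j$ be the least lower index in the bucket of $j$, and let $m(k)=\#\{j:L_j\ge k\}$. A job with $L'_j<k\le L_j$ lies in a bucket containing both positions $m(k)$ and $m(k)+1$. Therefore
$$\#\{j:L'_j<k\le L_j\}\le2\theta^2m(k). \tag{3}$$

**Occupants and spares.** Each unfinished job either *occupies* a slot or is a *spare*. Initially job $j$ occupies slot $j$. A slot has at most one occupant, and it may still have one after $A$ has been told that the slot is finished.

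Each spare owns a *team* of $\theta^{-2}$ occupied slots, and teams are disjoint. Whenever a team slot is vacated, the spare moves into it at once and the team is dissolved.

To *tidy* a record, set $r=0$ if $r\le f$, set $l=0$ if $l\le f$, and set $(l,u)=(0,K)$ if the job is finished. To *serve* an occupied slot of rank $k$, step on its occupant until it finishes or its recorded rank becomes $k+1$, and then tidy its record. If the occupant finishes, the slot is vacated.

**The strategy.** Each phase opens as follows.

- **(O1)** Raise the floor to its new value and tidy all records.
- **(O2)** If this is the first phase or $\bar N$ has changed, unseal each sealed job $j\notin\Phi_h$, set its $l$ to $L'_j$, and tidy its record. If in addition $g\ge1$, regroup as described next.
- **(O3)** While some finished slot is occupied and not dormant, serve it.

To *regroup*, divide the unfinished, unsealed jobs into classes. The spares form one class, and the occupants are classified by $(r,l)$. Sort each class by nonincreasing $u$ and cut it into blocks of $g$ jobs, the last possibly shorter. Then do the following.

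1. Raise each $u$ to the maximum in its block.
2. Give each job outside the first block the slot or team of the job $g$ positions ahead of it. Such a replacement does not count as vacating the slot.
3. Make the jobs of each first block spares with $r=l=0$. Form their teams from the slots at positions in $(h/2,h]$ of the $U$-order.
4. Dissolve the old teams that were not passed on. Then vacate the slots that were not passed on.

The player works out (O2) in advance and unseals jobs one at a time, immediately giving each its final record.

When $A$ takes a step on a slot $v$ of rank $k$, the player answers as follows.

- **(A1)** If $v$ is occupied and not dormant, serve it. If the occupant survives, answer "survives".
- **(A2)** In all remaining cases, look at $v$ after any service. If it is occupied, answer "finishes" exactly when $k\ge U_v$. If it is vacant, answer "finishes" exactly when $k\ge L_v$ or the alarm is on.

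After each answer, and after each service in (O3), the player checks whether to stop. It stops if all slots are finished, or if the alarm is on and the first phase is over. In particular, every phase begins with the alarm off.

**Invariants.** The following hold until the player stops.

- **(I1)** The recorded rank of an occupant is at most the rank of its slot.
- **(I2)** The recorded $u$ of an unfinished job equals $U_i$ for some unsealed job $i$. It is at most $U_v$ for the slot $v$ that the job occupies, or for every slot $v$ in its team.
- **(I3)** If a slot $v\notin\Phi_h$ has never been vacated and $L'_v>f$, then its occupant has $l=L'_v$.

To check them under regrouping, note that a replacement keeps the occupant's $(r,l)$. The maximum $u$ in a block is at most every old $u$ in the preceding block. New teams consist of slots whose upper indices are at least those of all unsealed jobs. A spare enters a slot with $r=0$. The other operations preserve the invariants directly.

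No slot survives at rank $K$, so the answers are legal. By (I2), a slot survives at a rank $k\ge U_v$ only if the alarm is on. It finishes at a rank $k<L_v$ only if the alarm is on. Thus
$$\text{while the alarm is off, all answers given to $A$ agree with the reports.} \tag{4}$$
An occupied finished slot has rank at least $U_v$. Each service in (O3) therefore either finishes a job or turns on the alarm and ends the game.

At the start of a phase, (4) shows that each finished slot with $L_v\ge k$ has used at least $x_k$ units of time. Since $x_k>\theta\tau$ for $k>f$,
$$m(k)\le\bar N+2\bar T/x_k\le3\bar N/\theta\qquad(k>f). \tag{5}$$

**Lemma 5.2 (Counting).** The strategy is well defined and respects the limits $q$ and $\Lambda$. In each phase:

(a) At most $6\theta\bar N$ slots are dormant.

(b) Regrouping creates at most $\theta^4\bar N$ teams and vacates at most $\theta^4\bar N$ slots.

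(c) We have $\widetilde N\le2\bar N$, and at most $3\theta^2\bar N$ spares move into slots.

(d) After the opening, at most $7\theta\bar N$ jobs are spares or occupy finished slots. Hence $\widetilde N\le N+7\theta\bar N$.

*Proof.* A high slot has received at least $\tau/(2\theta)$ service, so there are at most $4\theta\bar N$ of them. Also $|\Phi_h|\le2\theta\bar N$. This proves (a).

The player never steps at a high rank. A positive tidy rank $r$ therefore satisfies $\theta\tau<x_r\le2\tau/\theta$, which leaves $O(\theta^{-2})$ possibilities. A positive tidy $l$ equals $L'_j>f$ for an unsealed $j$. By (5), the position of $j$ in the $L$-order lies in $(\theta\bar N,3\bar N/\theta]$. These positions meet $O(\theta^{-3})$ buckets. There are consequently at most $\theta^{-6}$ classes, and (b) follows.

When $g\ge1$, the new teams need at most $\theta^2\bar N\le h/2$ slots. The slots at positions in $(h/2,h]$ are occupied by sealed jobs. No earlier team has used them, because $h$ falls by a factor of at least $R$ between regroupings. So the teams can be formed.

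We prove (c) and (d) by induction over phases. Initially $\widetilde N=\bar N$. A step decreases $N$ by at most one, so the value of $\bar N$ in the preceding phase was at most $2R\bar N$. By (d) for that phase,
$$\widetilde N\le(1+14\theta R)\bar N\le2\bar N.$$
There are thus at most $2\theta^2\bar N$ teams at any time. Each move of a spare into a slot dissolves a team, so (b) gives (c).

After (O3), every occupied finished slot is dormant. A slot that later finishes while occupied is dormant or has just received a spare. The count in (d) is therefore at most $6\theta\bar N+2\theta^2\bar N$.

After (O2), the unfinished, unsealed jobs have $O(\theta^{-10})$ distinct values of $u$. If $g=0$, this bounds the number of jobs. If $g\ge1$, it bounds the number of blocks. Unfinished jobs acquire no new value of $u$ until $\bar N$ changes again. Hence there are $O(\theta^{-15})\le q$ distinct records. This includes the job being served and the old and new records that coexist during an opening.

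Finally, $A$ takes at most $n(K+1)$ steps, which also bounds the number of phases. Each service uses at most $K+2$ moves, and (O3) performs at most $n$ services in total. In each phase, (O1) and (O2) use at most $2n$ forgetting moves. Unsealing and raising the floor use at most $n+K$ moves in total. The sum is below $\Lambda$. ∎

**Lemma 5.3 (Cost).** When the player stops, $\widetilde X\le X+\varepsilon Y$.

*Proof.* We first exclude penalties. The *debt* of an occupied slot is its service under $A$ minus the service recorded for its occupant. The recorded service is $x_{r-1}$ for an unfinished job of rank $r$, and zero for a sealed job. We add each step of $A$ to the debt before answering it. Every unit of work in the record game then pays off a unit of existing debt. Since $\widetilde N$ never increases, that unit costs at most the value of $\widetilde N$ when the debt was created.

Replacements during regrouping preserve debt. New debt has three sources.

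- *Steps of $A$.* At such a step, $\widetilde N\le(1+7\theta R)N$ by Lemma 5.2(d).
- *Tidying.* Operation (O1) creates at most $2\bar N\theta\tau=2\theta\bar T$. Within the phase, $A$ steps on at most $\bar N$ slots, at most once per slot and rank. Later tidying therefore creates at most $\bar N\sum_{k<f}x_k\le\theta\bar T/\varepsilon$.
- *Spares entering slots.* Each adds the service recorded for the previous occupant, which is at most $\tau/\theta$. By Lemma 5.2(c), the total in a phase is at most $3\theta\bar T$.

The last two sources cost $O(\theta\bar N\bar T/\varepsilon)$ per phase.

Now suppose the player pays a penalty for leaving job $j$. This job last survived a service in (A1), at a slot $v$ that also survived. One of the following holds:

1. A service in (O3) or a regrouping takes place before the next step of $A$.
2. The next step of $A$ is on another slot, so $A$ also pays $\kappa$.
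3. The next step of $A$ is on $v$, which has just become high.

Case 3 occurs at most $4\theta\bar N$ times per phase. Case 1 occurs at most once per opening. It requires $g\ge1$, or an occupied finished slot at the end of the preceding phase. By Lemma 5.2(d), it thus requires $7\theta\bar N\ge1$ in one of the two phases. Since $\kappa\le\bar T$ in every phase, the penalties not paid by $A$ total $O(\theta\Sigma)$.

Lemmas 2.5 and 5.1 now give
$$\widetilde X\le(1+7\theta R)X+O(\theta\Sigma/\varepsilon)\le X+O(\varepsilon^2)Y\le X+\varepsilon Y .$$
This proves the lemma. ∎

**Lemma 5.4 (Score).** When the player stops, $\widetilde Y\ge(1-\varepsilon)Y$.

*Proof.* Let $\widehat\nu_0=n$. For $k\ge1$, let $\widehat\nu_k$ be the value of $\widetilde\nu_k$ when the floor reached $k$, or its final value if $k$ is still above the floor. Then $\widetilde Y=\sum_kw_kS(\widehat\nu_k)$.

Call the promotion of a slot to rank $k$ *matched* if $k>f$ and the answer was given in (A1). By (I1), a matched promotion increases both $\nu_k$ and $\widetilde\nu_k$. For $k>f$, the count $\widetilde\nu_k$ decreases only when regrouping makes a job a spare. Let $e_i(k)$ be the number of unmatched promotions to $k$ in phase $i$, plus the number of these decreases. With $e=\sum_ie_i$,
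$$\nu_k-\widehat\nu_k\le e(k).$$

For $k\le f$ we have $e_i(k)\le\bar N$. We claim that $e_i(k)=O(\theta\bar N)$ for $k>f$. Lemma 5.2 gives this bound for the decreases, for dormant slots, and for slots that have just received a spare.

The remaining unmatched promotions concern vacant slots $v$ with $k\le L_v$, while the alarm is off. Consider the first time such a slot was vacated.

*Its occupant finished.* This did not turn on the alarm. By (I1) and (I3), $L'_v$ was at most the floor or at most the rank of $v$ at that time. In both cases $L'_v<k\le L_v$. By (3), there are at most $2\theta^2m(k)$ such slots.

*It was vacated by regrouping.* Let $h'$ be the value of $h$ at that time. Since $v\notin\Phi_{h'}$ and $L_v\ge k$, we have $h'\le m(k)$. By Lemma 5.2(b), that regrouping vacated at most $2\theta^3h'$ slots. The values $h'$ decrease geometrically, so there are at most $4\theta^3m(k)$ such slots.

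Inequality (5) now proves the claim.

Use the weights $w_k$ in inner products and in the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Split $e_i=e'_i+e''_i$ into its parts at or below, and above, the floor of phase $i$. Then
$$\|e'_i\|_\infty\le\bar N_i,\quad \|e'_i\|_1\le\theta\bar T_i,\qquad \|e''_i\|_\infty=O(\theta\bar N_i),\quad \|e''_i\|_1\le5\bar T_i .$$
For the last bound, a promotion to rank $k$ takes time $w_{k-1}\ge w_k/2$, so promotions contribute at most $4\bar T_i$. The decreases contribute at most $\theta^4\bar N_i\cdot2\tau_i/\theta\le\bar T_i$.

For $i\le i'$, both $\langle e'_i,e'_{i'}\rangle$ and $\langle e''_i,e''_{i'}\rangle$ are therefore $O(\theta\bar T_i\bar N_{i'})$. Since $\tau$ grows by a factor of at least $R\ge4$ per phase,
$$\bar T_i\bar N_{i'}=\sqrt{\frac{\tau_i}{\tau_{i'}}}\sqrt{\bar N_i\bar T_i\,\bar N_{i'}\bar T_{i'}}\le2^{i-i'}\bigl(\bar N_i\bar T_i+\bar N_{i'}\bar T_{i'}\bigr).$$
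Summing gives $\|e\|_2^2=O(\theta\Sigma)=O(\varepsilon^3Y)$. By (1) and the Cauchy–Schwarz inequality,
$$Y-\widetilde Y\le\sum_kw_k\nu_ke(k)\le\sqrt{2Y}\,\|e\|_2=O(\varepsilon^{3/2})Y\le\varepsilon Y .$$
This proves the lemma. ∎

**Theorem 5.5 (Few records suffice).** For any instance, if a grid policy attains $(\alpha,\beta)$, then the player has a winning strategy in the record game.

*Proof.* Over at most $\Lambda$ moves, rounding changes each of $\widetilde X$ and $\widetilde Y$ by a factor of at most $\exp(\varepsilon)$.

If the instance is not large, then $\min\{n,3(K+1)^3\}\le q$. The player wins by unsealing all jobs and copying the policy.

For a large instance, use the strategy above. Suppose $X\le cY$ when it stops, where $c\ge1$. Lemmas 5.3 and 5.4 give, after rounding,
$$\frac{\widetilde X}{\widetilde Y}\le\exp(2\varepsilon)\,\frac{c+\varepsilon}{1-\varepsilon}\le(1+5\varepsilon)c .$$
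Lemma 2.5 always allows $c=\beta$. If the alarm is off, then all slots are finished and (4) allows $c=\alpha$.

It remains to check the condition on $\widetilde N$. If all slots are finished, the last phase has $\bar N<R$. Lemma 5.2(d) gives $\widetilde N\le7\theta R<1$, so $\widetilde N=0$.

Otherwise the alarm is on and the first phase is over. Consider the end of that phase. If $N\le n/R$, then $\widetilde N\le2n/R$, and (1) gives $\widetilde N^2s_0\le8Y/R^2$. If $N>n/R$, then $T>Rns_0$ and $\widetilde N\le2N$, while $\beta Y\ge NT\ge RN^2s_0$. In both cases
$$\widetilde N^2s_0\le4\beta Y/R\le\delta Y/2 .$$
This inequality persists, because $\widetilde N$ never increases and $Y$ never decreases. When the player stops, $\widetilde Y\ge Y/2$, so the position is winning. ∎

## 6. From the record game to the full policy

**Theorem 6.1 (Approximation scheme).** There is an algorithm that takes an instance, rational targets $1\le\alpha\le\beta$ and a rational $\varepsilon\in(0,1)$, and does one of the following:

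- It correctly reports that no deterministic policy attains $(\alpha,\beta)$.
- It outputs a deterministic policy attaining $((1+\varepsilon)\alpha,(1+\varepsilon)\beta)$.

For input length $\mathcal L$, the algorithm and the execution of its policy take $\mathcal L^{\operatorname{poly}(\beta/\varepsilon)}$ operations.

*Proof.* Form the grid instance and use $(b\alpha,b\beta)$ as its target. If the instance is large and violates (2) for this target, report that $(\alpha,\beta)$ is unattainable. This is correct by Lemmas 2.4 and 3.1.

Otherwise solve the record game by Lemma 4.2. If the player has no winning strategy, then $(\alpha,\beta)$ is unattainable by Lemma 2.4 and Theorem 5.5. If it has one, Lemmas 4.3 and 2.4 give a policy attaining $((1+O(\varepsilon))\alpha,(1+O(\varepsilon))\beta)$. Running the construction with $\varepsilon$ reduced by a suitable constant factor proves the theorem. ∎

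**Corollary 6.2 (Best consistency for the given reports).** Fix $\varepsilon>0$.

(a) Fix a rational $\beta$. Suppose the instance has a $\beta$-robust deterministic policy, and let $\alpha^*(\beta)$ be the infimum of the consistency of such policies. In polynomial time one can construct a policy that is $(1+\varepsilon)\alpha^*(\beta)$-consistent and $(1+\varepsilon)\beta$-robust.

(b) If $\kappa=0$, one can construct in polynomial time a policy whose consistency is within a factor $1+\varepsilon$ of the infimum over all deterministic policies, robust or not.

*Proof.* For (a), apply Theorem 6.1 to the values $\alpha=\min\{\beta,(1+\varepsilon)^i\}$, $i\ge0$. Keep the least value for which a policy is returned, and rescale $\varepsilon$.

For (b), we use the time-sharing device of Purohit, Svitkina and Kumar (2018). Simulate an $\alpha$-consistent policy at rate $1-\varepsilon$ and round robin at rate $\varepsilon$. Each simulation counts only its own service. A job's size is known once it completes, so both simulations can continue. Round robin is $2$-competitive (Motwani, Phillips and Torng, 1994), so the combined schedule is $\alpha/(1-\varepsilon)$-consistent and $2/\varepsilon$-robust.

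When $\kappa=0$, the proof of Lemma 2.4 also applies to this time-shared schedule. It turns the schedule into a policy at a loss of $b^2$. Apply (a) with $\beta=3/\varepsilon$ and rescale $\varepsilon$. ∎

## 7. Hardness of the exact problem

We use a theorem of Lebedev and Averbakh (2006), also stated as equation (7) in Drwal and Rischke (arXiv:1412.4273). Take $2m+1$ intervals with a common midpoint and radii $a_0,\dots,a_{2m}$, where $a_0$ is largest, and let $\sigma=\sum_{i=0}^{2m}a_i$. The minimum over fixed lists of $\max_p(J-\operatorname{OPT})$ equals
$$m\sigma+\min\max\{P_1,P_2\}.$$
The minimum is over divisions of $a_1,\dots,a_{2m}$ into two sets of size $m$, with sums $P_1$ and $P_2$.

**Proposition 7.1.** Deciding whether a deterministic policy attains $(\alpha,\beta)$ is NP-hard, even for $\beta=2$.

*Proof.* We reduce from equal-cardinality partition of positive integers $a_1,\dots,a_{2m}$ with even sum. Put
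$$a_0=1+\max_{i\ge1}a_i,\qquad \zeta=m\sigma+(\sigma-a_0)/2,\qquad \kappa=\zeta+1,$$
$$s_0=3a_0\zeta,\qquad s_1=s_0+2a_0,\qquad \alpha=1+\frac{\zeta}{S(n)s_0},$$
where $n=2m+1$. The reports have midpoint $s_0+a_0$ and the given radii.

If a partition exists, the cited theorem gives a list with $J-\operatorname{OPT}\le\zeta$ on valid reports. This list is $\alpha$-consistent. It is $2$-robust because $D\le2$.

Conversely, since $D<1+1/\zeta$, an $\alpha$-consistent policy has $J-\operatorname{OPT}<\zeta+1$ on valid reports. In particular, it never interrupts there. Give its first $m$ jobs their upper endpoints and its last $m$ jobs their lower endpoints. Let $P_1$ and $P_2$ be the sums of the radii in these two sets. Both sets are determined before the size of the middle job is revealed.

For a nonpreemptive schedule, $J-\operatorname{OPT}=\sum_{i\text{ before }j}(p_i-p_j)^+$. Giving the middle job its upper endpoint makes this at least $m\sigma+P_2$. Giving it its lower endpoint makes it at least $m\sigma+P_1$. By integrality, $P_1,P_2\le(\sigma-a_0)/2$. The middle job must therefore have radius $a_0$, and $P_1=P_2$. ∎

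## 8. Related work

The model and the use of a geometric fallback after a violation are due to Bridges (2026, arXiv:2609.15492). Geometric service thresholds go back to Motwani, Phillips and Torng (*Theoretical Computer Science* 130, 1994). The first half of Lemma 3.1 is a version of their lower bound of $2$.

Purohit, Svitkina and Kumar (NeurIPS 2018) initiated the study of consistency and robustness for this objective, and Wei and Zhang (NeurIPS 2020) proved lower bounds. Li, Christianson and Li (arXiv:2610.29037) give near-optimal bounds. The closest result is that of Benomar and Perchet (arXiv:2610.32503). They determine the exact deterministic tradeoff for every robustness above $2$, with predicted orders or sizes and free preemption. Their lower bound also rests on an invariant that every robust algorithm must satisfy, the idea behind Lemma 2.5. Their tradeoff is a worst case over predictions. Theorem 6.1 approximates the frontier separately for every vector of interval reports and every penalty. Designing algorithms for the specific prediction was advocated by Li, Christianson and Li in *Prediction-Specific Design of Learning-Augmented Algorithms* (2025).

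Blue, Im and Lindermayr (arXiv:2605.23255) obtain constant ratios while bounding the number of preemptions in terms of the prediction error. Ayalon and Cohen (arXiv:2610.32197) show that the optimal deterministic nonpreemptive ratio on one machine under multiplicative error $\rho$ is $\sqrt\rho$. Neither result compares with the best policy for the given reports. Robust scheduling makes such a comparison among fixed lists; see Daniels and Kouvelis (*Management Science* 41, 1995), Lebedev and Averbakh (*Discrete Applied Mathematics* 154, 2006), and Kasperski and Zieliński (*Operations Research Letters* 36, 2008).

Günther, Maurer, Megow and Wiese (SODA 2013) introduced schemes that compute nearly optimal online algorithms. In their problems, jobs arrive over time with known sizes. Here sizes remain hidden, and the game depends on an input of $n$ intervals. Our blocks and buckets adapt the linear grouping of Fernandez de la Vega and Lueker (*Combinatorica* 1, 1981) and the geometric grouping of Karmarkar and Karp (FOCS 1982). The sealed jobs and teams allow grouping to be repeated against an adversary who chooses the survivors.

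## 9. Limitations and conclusion

The results concern deterministic policies for an unweighted batch on one machine with a known size range. The exponent in the running time is a polynomial of high degree in $\beta/\varepsilon$, so the scheme is not a practical implementation. We do not claim polynomial time when $\beta$ grows with $n$. Both targets are relaxed by the factor $1+\varepsilon$. We also do not optimize a separate target for outcomes with exactly one failed report; these fall under the robustness guarantee.

Within these limits, for every fixed robustness level and every vector of reports, the best consistency over all resumable policies can be matched in polynomial time up to an arbitrarily small loss in both guarantees. The same computation supplies the corresponding lower bound against every deterministic policy.
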